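\documentclass[preprint,amsmath,amssymb,aps,longbibliography]{revtex4-2}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\rf}{{\rm ref}}
\begin{document}

\title{Performance guarantee for every ground truth: Nishimori condition beyond gauge symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Averaging probability models at the Nishimori temperature is optimal when the ground truth is drawn at random from those models. A transitive gauge symmetry turns this average statement into a guarantee for each ground truth. We determine which structure is actually needed. For any compact connected set of models obeying a moment condition, the Nishimori identities hold for every ground truth and every sample size if and only if, in each finite spectral truncation of the log-likelihood, the models fill one leaf of an equidistant foliation and the reference law of the data is uniform on the leaves. No smoothness is assumed. For finitely many equally weighted models, the identities force a transitive symmetry group. For a continuum they do not. We give an eight-parameter family of normal distributions whose gauge orbits are at most curves, and for which the Nishimori temperature nevertheless minimizes the expected Kullback -- Leibler divergence for every ground truth in the family and every sample size.
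\end{abstract}

\maketitle

\section{Introduction}

A density $\hat P$ estimated from independent data $\xi_1,\dots,\xi_N$ is usually judged by its Kullback -- Leibler divergence (KL divergence) from the ground truth,
\begin{equation}
D[P_{\rm GT},\hat P]=\int d\xi\,P_{\rm GT}(\xi)\ln\frac{P_{\rm GT}(\xi)}{\hat P(\xi)}\,.
\end{equation}
Given models $P_\theta$, $\theta\in\M$, maximum likelihood keeps only the one closest to the empirical distribution. Ichiki~\cite{Ichiki} proposed to regard $D[P^\xi_{\rm emp},P_\theta]$ as a Hamiltonian and to average the models at inverse temperature $\beta$. By analogy with the gauge theory of spin glasses~\cite{Nishimori}, he argued that the Nishimori condition $\beta=N$ makes the internal energy independent of the ground truth and minimizes the expected KL divergence for every ground truth. No hyperparameter would then have to be tuned.

This conclusion needs a hypothesis. The transformations in Ref.~\cite{Ichiki} move the set of models along with the data, and the average over gauges is justified only if they map that set onto itself. For instance, take the uniform densities on $[0,1]$ and $[0,2]$, with the first as ground truth. Its weight is $1/(1+2^{-\beta})$, so the error decreases strictly in $\beta$. The question is therefore which sets of models do have the properties that the gauge argument would give them.

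Two answers are classical. After averaging over the ground truth, the Nishimori identities reduce to Bayes' rule and always hold~\cite{Iba,ZK}, as does the optimality of $\beta=N$~\cite{Aitchison}. If a group of gauge transformations acts transitively on the models, this average can be removed~\cite{Iba}. In statistics, the same mechanism gives best invariant predictive densities~\cite{Murray,Ng} and credible regions with exact coverage~\cite{Stein,SMG}. Less is known about necessity. Lindley~\cite{Lindley} obtained a group from the agreement of fiducial and posterior distributions in one dimension. Taraldsen and Lindqvist~\cite{TL} extended fiducial optimality to quasigroup models. Duanmu, Roy, and Smith~\cite{DRS} constructed matching priors without symmetry, for a fixed experiment and a fixed credibility level. We know of no earlier characterization of the models that satisfy the Nishimori identities for each ground truth.

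We give such a characterization for all compact connected sets of models, subject to a moment condition. The structure that replaces the group is a partition of a sphere into equidistant submanifolds, called leaves. Group orbits are one example, but geometers have found others~\cite{FKM,Radeschi}, and Mendes and Radeschi~\cite{MR} have described these partitions algebraically. We show that they give the Nishimori identities and, conversely, that the identities produce such a partition. The converse is the main work.

The paper is organized as follows. Section~\ref{sec_obs} gives three equivalent forms of the guarantee. Section~\ref{sec_leaf} states the characterization and proves its sufficiency. Sections~\ref{sec_red} and~\ref{sec_fol} prove its necessity. Section~\ref{sec_perf} derives the performance inequality for normal distributions on a leaf. Section~\ref{sec_ex} treats finite sets and the example without transitive symmetry. Section~\ref{sec_bayes} restates the result in terms of credible regions, and the last section lists what remains open.

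\section{Nishimori identity for a fixed ground truth}\label{sec_obs}

Let $\M$ be a compact metric space with more than one point. The sum over models is an integral against a probability measure $\pi$ whose support is $\M$. The $P_\theta$ are distinct positive densities on a common sample space, and $P_\theta(\xi)$ is continuous in $\theta$. Define the centered log-likelihood and a reference density by
\begin{equation}
x_\xi(\theta):=\ln P_\theta(\xi)-\int\ln P_{\theta'}(\xi)\,d\pi(\theta')\,,\qquad
P_\theta=e^{x(\theta)-\kappa}P_\rf\,.\label{eq_ref}
\end{equation}
Thus $P_\rf$ is the normalized geometric mean of the models and $\kappa$ is a constant. We write $\av{\cdot}_\theta$ and $\av{\cdot}_\rf$ for averages over independent data from $P_\theta$ and $P_\rf$. With $\|x\|:=\max_\theta|x(\theta)|$, we assume throughout that
\begin{equation}
\av{e^{\delta\|x\|}}_\rf<\infty\ \text{ for some }\delta>0\,,\qquad
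\sup_\theta\av{\|x\|}_\theta<\infty\,.\label{eq_mom}
\end{equation}
This holds when the likelihood ratios are bounded. It also holds for every compact subset of the interior of the natural parameter space of an exponential family.

Put $X_N:=\sum_{i=1}^Nx_{\xi_i}$. The Hamiltonian $D[P^\xi_{\rm emp},P_\theta]$ is $-X_N(\theta)/N$ up to a term independent of $\theta$. The thermal average and the estimate are therefore
\begin{equation}
\av{f}_{\beta,\xi}:=\frac{\int f\,e^{\beta X_N/N}d\pi}{\int e^{\beta X_N/N}d\pi}\,,\qquad
\hat P^\xi_\beta:=\av{P_\bullet}_{\beta,\xi}\,.
\end{equation}
The \emph{density of states} $g_N$ is the distribution of $X_N(\theta)$ when $\theta$ is drawn from $\pi$. It determines the free energy at every temperature. Its history is $G_N:=(g_1,\dots,g_N)$. By an \emph{observable} we mean a measurable function $\varphi(G_N,X_N(\theta))$ of this history and of the energy of one model. Observables are gauge invariant, since Jacobians cancel in $x_\xi$ and $g_N$ ignores the labels of the models.

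A \emph{weighting rule} is a positive observable $W$ with $\int W(G_N,u)\,dg_N(u)=1$. Boltzmann weights at any temperature are examples, even if the temperature is tuned using $G_N$. The Nishimori condition gives $W_*:=e^u/Z_N$, where $Z_N:=\int e^udg_N(u)$. Consider the following properties, each required for all $N\ge1$.
\begin{itemize}
\item[(a)] \emph{Performance guarantee.} For every $\theta\in\M$, the rule $W_*$ maximizes the expected log-weight of the ground truth, $\av{\ln W(G_N,X_N(\theta))}_\theta$, among all weighting rules.
\item[(b)] \emph{Nishimori identity.} For every $\theta\in\M$ and every observable $\varphi\ge0$,
\begin{equation}
\av{\av{\varphi(G_N,X_N(\bullet))}_{N,\xi}}_\theta=\av{\varphi(G_N,X_N(\theta))}_\theta\,.\label{eq_nishi}
\end{equation}
\item[(c)] \emph{Independence of the ground truth.} For every observable $\varphi\ge0$, the right-hand side of Eq.~(\ref{eq_nishi}) does not depend on $\theta$.
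\end{itemize}
A transitive gauge symmetry preserving $\pi$ gives (c) at once.

These three properties are equivalent. Under (b), the ratio $W/W_*$ at the ground truth has mean one, so Jensen's inequality gives (a). Under (a), take $W=W_*[1+t(\varphi-\av{\varphi}_{N,\xi})]$ with bounded $\varphi$ and differentiate at $t=0$. This gives Eq.~(\ref{eq_nishi}), which extends to all $\varphi\ge0$ by monotone convergence.

Next, the likelihood ratio $e^{X_N(\theta)-N\kappa}$ is a positive observable. So (c) says that $\av{\psi(G_N,X_N(\theta))}_\rf$ is independent of $\theta$ for all $\psi\ge0$. Averaging over $\pi$, we see that (c) is equivalent to
\begin{equation}
\av{\psi(G_N,X_N(\theta))}_\rf=\av{\int\psi(G_N,u)\,dg_N(u)}_\rf\quad\text{for all }\theta\text{ and }\psi\,.\label{eq_base}
\end{equation}
With $\varphi=e^{-u}\psi$, Eq.~(\ref{eq_nishi}) becomes Eq.~(\ref{eq_base}) with an additional factor $e^{X_N(\theta)}/Z_N$ inside the right-hand average. Each of the two equations implies that this factor has conditional mean one given $G_N$. To see this, take $\psi=A(G_N)$ in the former and $\psi=A(G_N)e^u/Z_N$ in the latter. Hence (b) and (c) are equivalent.

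\section{Leaves in place of gauge orbits}\label{sec_leaf}

In this section we introduce the structure that replaces the group, state the main theorem, and prove that this structure is sufficient.

\subsection{Averaging without a group}

Let $V$ be a finite-dimensional Euclidean space. Following Ref.~\cite{MR}, an algebra $\A$ of polynomials on $V$ is \emph{Laplacian} if it contains $1$ and $|y|^2$ and satisfies $\Delta\A\subset\A$. Its \emph{leaves} are the common level sets of its elements. The invariants of a compact orthogonal group form a Laplacian algebra whose leaves are the orbits. In general, Laplacian algebras correspond bijectively to partitions of the unit sphere into smooth compact equidistant submanifolds, known as manifold submetries~\cite{MR,MR2}. This explains the word foliation, but our proofs use only the algebraic definition.

We need the averaging operator of Refs.~\cite{LR,MR}, and we recall its construction. Put $\Gamma(f,h):=\nabla f\cdot\nabla h$. Since $2\Gamma(f,h)=\Delta(fh)-f\Delta h-h\Delta f$, the algebra is closed under $\Gamma$. It is therefore closed under the Euler operator $\Gamma(|y|^2/2,\cdot)$, and is graded. For homogeneous $a\in\A$ of degree $k$, taking the commutator with $\Delta$ $k$ times turns multiplication by $a$ into $2^kk!\,a(\partial)$. Hence $a(\partial)\A\subset\A$.

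Let $R$ be the orthogonal projection onto $\A$ for the inner product $(p(\partial)q)(0)$. Multiplication by $a$ is adjoint to $a(\partial)$, so $R$ commutes with both for every $a\in\A$. It also preserves degrees and the value at the origin. Thus it preserves the Gaussian mean $(e^{\Delta/2}p)(0)$ and, by homogeneity, the mean over each sphere centered at the origin. If $p\ge0$ on such a sphere, then $a^2Rp=R(a^2p)$ has nonnegative mean there for all $a\in\A$. Choosing $a$ as a polynomial in $Rp$ shows that $Rp\ge0$ on the sphere. Consequently,
\begin{equation}
(Rp)(z)=\int p\,d\sigma_z
\end{equation}
for a probability measure $\sigma_z$, and this formula extends $R$ to measurable functions. The \emph{leaf measure} $\sigma_z$ depends only on the leaf of $z$. It is carried by that leaf because $\int(a-a(z))^2d\sigma_z=0$ for $a\in\A$.

The reproducing kernel in degree $k$ is $(y\cdot v)^k/k!$. If $a_1,a_2,\dots$ is an orthonormal basis of $\A$ in that degree, then
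\begin{equation}
\int(y\cdot v)^kd\sigma_z(v)=k!\sum_ia_i(y)a_i(z)\,.\label{eq_kernel}
\end{equation}
The right-hand side is symmetric in $y$ and $z$. Hence
\begin{equation}
y\cdot v\ \text{ with }v\sim\sigma_z\quad\text{and}\quad v\cdot z\ \text{ with }v\sim\sigma_y\quad\text{have the same law.}\label{eq_sym}
\end{equation}
This law depends only on the two leaves. If $y$ is in the support of $\sigma_z$, the support of the law contains $|z|^2$. The same then holds for every $y$ on the leaf of $z$, which forces $y$ into the support of $\sigma_z$. So this support is the whole leaf.

Call a probability measure $\nu$ with an exponential moment \emph{basic} if its moment polynomials $\int(y\cdot v)^kd\nu(v)$ lie in $\A$. By Eq.~(\ref{eq_kernel}), the moment polynomials of $\int\sigma_z\,d\nu(z)$ are the projections of those of $\nu$. Measures with an exponential moment are determined by their moments. Thus $\nu$ is basic exactly when $\nu=\int\sigma_z\,d\nu(z)$, that is, when it is a mixture of leaf measures.

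For basic $\nu$, the convolution $Qf:=\int f(\cdot+v)\,d\nu(v)$ acts on polynomials as a sum of operators $a(\partial)$ with $a\in\A$. So
\begin{equation}
QR=RQ\label{eq_commute}
\end{equation}
on polynomials and, by moment determinacy, as Markov kernels. Let $Y_N$ be the random walk with step law $\nu$ and $Y_0=0$. Let $f$ and $b_i$ be bounded, with each $b_i$ constant on leaves. The mean of $f(Y_N)\prod_{i\le N}b_i(Y_i)$ is $(Qb_1\cdots Qb_Nf)(0)$. We may insert $R$ on the left and commute it through to $f$. Therefore
\begin{equation}
\text{given the leaves of }Y_1,\dots,Y_N,\text{ the point }Y_N\text{ is distributed by its leaf measure.}\label{eq_walk}
\end{equation}

\subsection{Characterization}

Every set of models has canonical finite-dimensional approximations. The kernel
\begin{equation}
C(\theta,\theta'):=\av{x(\theta)x(\theta')}_\rf
\end{equation}
is continuous and positive semidefinite. Let $\lambda_1>\lambda_2>\cdots$ be its distinct positive eigenvalues on $L^2(\pi)$, and let $\Pi_\lambda$ be the eigenprojections. Put $\Pi^J:=\sum_{j\le J}\Pi_{\lambda_j}$. Its range $V_J$ is a finite-dimensional space of continuous functions, which we equip with the inner product of $L^2(\pi)$. By Mercer's theorem, the eigenfunction expansion of $C$ converges uniformly. Hence
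\begin{equation}
\sup_\theta\av{|x(\theta)-(\Pi^Jx)(\theta)|^2}_\rf\to0\quad\text{as $J$ increases.}\label{eq_mercer}
\end{equation}
A model $\theta$ defines a point $\theta^J\in V_J$ by $v\cdot\theta^J=v(\theta)$. Let $\M_J$ and $\pi_J$ be the images of $\M$ and $\pi$. Let $\nu_J$ be the law of $\Pi^Jx$ under $P_\rf$.

\medskip
\noindent\textbf{Theorem 1.} \emph{Let $\M$ be connected. Each of {\rm(a)}, {\rm(b)}, and {\rm(c)} is equivalent to the following property.}
\begin{itemize}
\item[(d)] \emph{For every $J$, there is a Laplacian algebra on $V_J$ for which $\M_J$ is a single leaf, $\pi_J$ is its leaf measure, and $\nu_J$ is a mixture of leaf measures.}
\end{itemize}

By Eq.~(\ref{eq_mercer}), the points $\theta^J$ together determine $\theta$. For a subset of an exponential family there are finitely many eigenvalues, and the last $\M_J$ is a copy of $\M$. The guarantee then forces $\M$ itself to be a closed manifold.

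We first prove that (d) implies (c). Apply Eq.~(\ref{eq_walk}) to $Y_N=\Pi^JX_N$ under $P_\rf$. Let $g_N^J$ be the law of $Y_N(\theta')$ for $\theta'\sim\pi$. By Eq.~(\ref{eq_sym}), $g_N^J$ depends only on the leaf of $Y_N$, and the conditional law of $Y_N(\theta)=Y_N\cdot\theta^J$ given the leaves is $g_N^J$. This is Eq.~(\ref{eq_base}) for the truncation. By Eq.~(\ref{eq_mercer}), $Y_N(\theta)\to X_N(\theta)$ and $g_i^J\to g_i$ in probability, the latter for the weak topology. So Eq.~(\ref{eq_base}) holds for bounded continuous $\psi$, and hence for all $\psi\ge0$.

\section{Reduction to finite dimensions}\label{sec_red}

We now assume (c). On $V_J$, define
\begin{equation}
m_k(y):=\int(y\cdot v)^kd\pi_J(v)\,,\qquad \ell_k(y):=\int(y\cdot v)^kd\nu_J(v)\,.
\end{equation}
Note that $m_2(y)=|y|^2$. Let $\mathfrak B$ be the unital algebra of differential operators generated by the $m_k(\partial)$ and by multiplication by $|y|^2$ and the $\ell_k$. This section proves that
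\begin{equation}
B1\ \text{ is constant on }\M_J\ \text{ for every }B\in\mathfrak B\,.\label{eq_claim}
\end{equation}
The difficulty is that one new observation brings in all moments and all eigenspaces together. They have to be separated.

\subsection{Generating functions}

Let $\mathcal S_d$ be the space of continuous symmetric functions on $\M^d$, with the maximum norm. We regard $f_d\in\mathcal S_d$ as the homogeneous polynomial $\int f_d\,dy^{\otimes d}$ in a signed measure $y$ on $\M$. We use formal series $f=\sum_df_d$, with convergence degree by degree. The derivative in the direction of a point mass is $\partial_\theta f_d=d\,f_d(\theta,\cdot)$. Put
\begin{equation}
\Delta_kf:=\int\partial_\theta^kf\,d\pi(\theta)\,,\qquad
\Gamma(f,h):=\int\partial_\theta f\,\partial_\theta h\,d\pi(\theta)\,.
\end{equation}
These operations and multiplication are continuous. Call $f$ \emph{level} if every $f_d(\theta,\dots,\theta)$ is independent of $\theta$. Level series form a closed subspace.

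Let $L:=\av{\exp\int x\,dy}_\rf$, so that $L_d=\av{x^{\otimes d}}_\rf/d!$. Equation~(\ref{eq_base}) with $N=1$ and $\psi=u$ gives $L_1=0$. Also $L_2=C/2$. Multiplication by $L$ adds one independent observation, and $\Delta_k$ multiplies $\exp\int X\,dy$ by $\int X^kd\pi$. Hence a product of these operators sends $1$ to a series of the form
\begin{equation}
\av{\prod_i\left(\int X_{N_i}^{k_i}\,d\pi\right)\exp\int X_N\,dy}_\rf\,,\qquad 0\le N_i\le N\,.
\end{equation}
The first factor is a function of $G_N$, so the series is level by Eq.~(\ref{eq_base}). All the moments involved are finite by Eq.~(\ref{eq_mom}).

Let $\mathcal K$ be the smallest linear space that contains $L-1$ and is closed under $\Gamma$. Since $[[\Delta_2,f],h]=2\Gamma(f,h)$, multiplication by any element of $\mathcal K$ is a linear combination of the products just considered. By continuity,
\begin{equation}
\text{products of the $\Delta_k$ and of multiplications by elements of $\overline{\mathcal K}$ send $1$ to level series.}\label{eq_level}
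\end{equation}

We record three facts about $\mathcal K$.

First, its elements have no terms of degree below two. Put $f^{(1)}:=L-1$ and $f^{(p+1)}:=\Gamma(f^{(1)},f^{(p)})/2$. Then $f^{(p)}_2=C^p/2$, where $C^p$ is the kernel of the $p$th power of $C$. Let $\mathcal K'$ consist of the elements of $\mathcal K$ with no quadratic part. The quadratic part of any element of $\mathcal K$ is a linear combination of the $C^p$. So $\mathcal K$ is spanned by $\mathcal K'$ and the $f^{(p)}$, and
\begin{equation}
\Gamma(f^{(p)},f^{(q)})-2f^{(p+q)}\in\mathcal K'\,.\label{eq_rel}
\end{equation}

Second, the kernel $e_\lambda:=\Pi_\lambda/2$ is a uniform limit of linear combinations of the $C^p$. Indeed, $\Pi_\lambda=Ch(C)C$ for a function $h$ that is continuous on the spectrum. Uniform polynomial approximation of $h$ gives uniform approximation of this kernel, by the Cauchy -- Schwarz inequality. The operator $D_\lambda:=\Gamma(e_\lambda,\cdot)$ applies $\Pi_\lambda$ to each argument in turn and adds the results. It thus counts the arguments lying in the eigenspace of $\lambda$.

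Given a list $\mu=(\mu_1,\dots,\mu_d)$ of positive eigenvalues, let $\Lambda_\mu$ act on $\mathcal S_d$ as the sum of $\Pi_{\mu_1}\otimes\cdots\otimes\Pi_{\mu_d}$ over the distinct orderings of $\mu$. Let it act as zero in lower degrees. In degrees at most $d$, it is a polynomial in the commuting operators $D_{\mu_i}$: it projects onto the joint eigenspace on which each $D_{\mu_i}$ equals the multiplicity of $\mu_i$ in the list.

Third, for $f\in\mathcal K$,
\begin{equation}
f_d\ \text{ lies in the closed linear span of the }\Lambda_\mu f_d\,.\label{eq_span}
\end{equation}
To prove this, note by induction on the use of $\Gamma$ that $f_d$ is a finite sum of terms $\av{\phi\,x_1\otimes\cdots\otimes x_d}_\rf$. Here the $x_i$ are copies of $x$, not necessarily distinct, and the scalar $\phi$ has all moments. By Eq.~(\ref{eq_mercer}) and the Cauchy -- Schwarz inequality, replacing $x_1$ by $\Pi^{J_1}x_1$ causes a uniformly small error when $J_1$ is large. For fixed $J_1$, the norm $\|\Pi^{J_1}x_1\|$ has all moments. We can therefore treat $x_2$ in the same way, and so on. Thus $f_d$ is a uniform limit of functions $(\Pi^{J_1}\otimes\cdots\otimes\Pi^{J_d})f_d$. Their symmetrizations are finite linear combinations of the $\Lambda_\mu f_d$, which proves Eq.~(\ref{eq_span}).

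\subsection{Separation of the moments}

We show that every $L_k$ with $k\ge2$ and every $e_\lambda$ belongs to $\overline{\mathcal K}$. The \emph{$d$-jet} of a series is the sum of its terms of degree at most $d$. Let $\mathcal N_d$ be the closure of the set of $d$-jets of $\mathcal K'$. We prove by induction on $d$ that
\begin{equation}
f_i\in\mathcal N_d\quad\text{for all }f\in\mathcal K\text{ and }3\le i\le d\,.\label{eq_ind}
\end{equation}
There is nothing to prove for $d=2$. Let $d\ge3$ and assume the statement for $d-1$.

By this assumption, each quadratic part $f_2$ is a limit of $(d-1)$-jets of $\mathcal K$, and hence so is each $e_\lambda$. For $f\in\mathcal K$ and $h\in\mathcal K'$, we have $\Gamma(f,h)\in\mathcal K'$, and its $d$-jet depends on $f$ only through the $(d-1)$-jet. Passing to the limit shows that $D_\lambda$ preserves $\mathcal N_d$. So does $\Lambda_\mu$ for every list of length $d$. If both $f$ and $h$ lie in $\mathcal K'$, the $d$-jet of $\Gamma(f,h)$ depends only on their two $(d-1)$-jets. Thus the $d$-jet of $\Gamma(u,v)$ lies in $\mathcal N_d$ whenever $u,v\in\mathcal N_{d-1}$.

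Fix $\mu$, and let $[f]$ denote the class of $\Lambda_\mu f_d$ modulo $\mathcal N_d$. Since $\Lambda_\mu$ preserves $\mathcal N_d$ and annihilates lower degrees, $[f]=0$ for $f\in\mathcal K'$. Apply this to Eq.~(\ref{eq_rel}). The terms $\Gamma(f^{(p)}_i,f^{(q)}_j)$ of degree $d$ with $i,j\ge3$ lie in $\mathcal N_d$, by the induction hypothesis and the preceding paragraph. For the other two terms, we have $\Lambda_\mu\Gamma(C^p/2,\cdot)=s_p\Lambda_\mu$, where $s_p:=\sum_i\mu_i^p$. Writing $w_p:=[f^{(p)}]$, we obtain
\begin{equation}
s_pw_q+s_qw_p=2w_{p+q}\,.\label{eq_cocycle}
\end{equation}
The pairs $(p,q)=(1,1),(1,2),(1,3)$ give in turn
\begin{equation}
w_2=s_1w_1\,,\qquad 2w_3=(s_1^2+s_2)w_1\,,\qquad 4w_4=(s_1^3+s_1s_2+2s_3)w_1\,.
\end{equation}
The pair $(2,2)$ gives $w_4=s_1s_2w_1$. Comparing the two expressions for $w_4$ and using Newton's identity, we find
\begin{equation}
0=(s_1^3-3s_1s_2+2s_3)\,w_1=6\sum_{i<j<k}\mu_i\mu_j\mu_k\;w_1\,.
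\end{equation}
The coefficient is positive because $d\ge3$. Hence $w_1=0$, and Eq.~(\ref{eq_cocycle}) gives $w_p=0$ for all $p$. So $[f]=0$ for every $f\in\mathcal K$ and every $\mu$. By Eq.~(\ref{eq_span}), $f_d\in\mathcal N_d$. Subtracting top-degree terms from the $d$-jets of $\mathcal K'$ now gives $\mathcal N_{d-1}\subset\mathcal N_d$. This completes the induction.

Since $d$ is arbitrary, $\overline{\mathcal K}$ contains every homogeneous part of every element of $\mathcal K$. In particular, it contains the $L_k$ with $k\ge2$, the $C^p$, and therefore the $e_\lambda$.

\subsection{Truncation}

Let $\mathcal W$ be the smallest linear space that contains $1$ and is invariant under the $\Delta_k$ and under multiplication by the $L_k$ and $e_\lambda$. It is spanned by homogeneous elements, and these are level by Eq.~(\ref{eq_level}). The commutator $[\Delta_2,e_\lambda]$ is $2D_\lambda$ plus a constant, so $\mathcal W$ is invariant under $D_\lambda$. On $\mathcal S_d$, the projection $\rho:=(\Pi^J)^{\otimes d}$ is a polynomial in $\sum_{j\le J}D_{\lambda_j}$. Hence $\rho\mathcal W\subset\mathcal W$.

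The range of $\rho$ is the polynomial algebra of $V_J$. There, evaluation at a point mass $\theta$ is evaluation at $\theta^J$, and $\Delta_k$ acts as $m_k(\partial)$. The map $\rho$ is multiplicative, $\rho L_k=\ell_k/k!$, and $2\sum_{j\le J}e_{\lambda_j}=|y|^2$. So $\rho\mathcal W$ contains $1$, is invariant under $\mathfrak B$, and consists of polynomials that are constant on $\M_J$. This proves Eq.~(\ref{eq_claim}).

\section{Construction of the foliation}\label{sec_fol}

In this section we derive (d) from Eq.~(\ref{eq_claim}). Let $\mathcal T$ be the algebra of polynomials on $V_J$ whose multiplication operators belong to $\mathfrak B$. It contains $|y|^2$ and the $\ell_k$. It contains the $m_k$, because taking the commutator with $|y|^2$ $k$ times turns $m_k(\partial)$ into a nonzero multiple of $m_k(y)$. Since $\Delta=m_2(\partial)\in\mathfrak B$, the algebra $\mathcal T$ is closed under $\Gamma$, and
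\begin{equation}
\Delta^jf\ \text{ is constant on }\M_J\ \text{ for all }f\in\mathcal T\text{ and }j\ge0\,.\label{eq_lap}
\end{equation}

We do not know that $\mathcal T$ is closed under $\Delta$, so we enlarge it. Choose $a=(a_1,\dots,a_r)$ in $\mathcal T$ with $r$ maximal such that the gradients are linearly independent at some point. They are then independent on the set $U:=\{\det\Gamma(a_i,a_j)\ne0\}$, which has full Lebesgue measure. Define the polynomial algebra
\begin{equation}
\A:=\{p:\ dp\wedge da_1\wedge\cdots\wedge da_r=0\}\supset\mathcal T\,.
\end{equation}
Its elements are the polynomials that are locally constant on the fibers of $a$ in $U$. Membership is a polynomial identity, so it can be checked on any nonempty open set.

\subsection{Closure under the Laplacian}

We use the focal points of a fiber to control its mean curvature. This idea is standard for foliations that are already known to exist~\cite{AR,MR}. Here we need a local version.

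Take a coordinate box $O\subset U$ in which the fibers of $a$ are connected. On $O$, every element of $\A$ is a smooth function of $a$. This includes the $\Gamma(a_i,a_j)$, which therefore define a metric on $a(O)$ making $a$ a Riemannian submersion. In a Riemannian submersion, a geodesic that starts normal to a fiber stays normal to the fibers and projects to a geodesic~\cite{ONeill}.

Fix a fiber $F$ in $O$. For $z\in F$ and $c\in\R^r$, put
\begin{equation}
v(z,c):=\sum_ic_i\nabla a_i(z)\,,\qquad E(z,c):=z+v(z,c)\,.
\end{equation}
The initial point and velocity of the projection of $z+tv$ do not depend on $z$. It follows that
\begin{equation}
p(E(z,c))=p(E(z',c))\,,\qquad v\wedge\nabla a_1(E)\wedge\cdots\wedge\nabla a_r(E)=0\label{eq_lines}
\end{equation}
for $p\in\A$, $z,z'\in F$, and small $c$. Both identities are polynomial in $c$, so they hold for all $c$. In particular, $\Psi(c):=a(E(z,c))$ is a polynomial map independent of $z$. Its derivative $\Psi'(0)=(\Gamma(a_i,a_j))$ is invertible.

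We claim that $dE$ is injective wherever $\det\Psi'(c)\ne0$. At such a point the vectors $\nabla a_i(E)$ are independent, so $v=\sum_ic_i'\nabla a_i(E)$ by Eq.~(\ref{eq_lines}). The coefficients $c_i'$ do not depend on $z$, because neither $\Gamma(a_i,a_j)(E)$ nor $v\cdot\nabla a_i(E)=(\Psi'(c)c)_i$ does. Thus $z=E-\sum_ic_i'\nabla a_i(E)$ gives a smooth left inverse of $z\mapsto E(z,c)$. Suppose $dE(\delta z,\delta c)=0$. Applying $da$ gives $\Psi'(c)\delta c=0$, so $\delta c=0$. The left inverse then gives $\delta z=0$, which proves the claim.

Fix $i$, and let $H_z$ be the symmetric operator on $T_zF$ obtained by restricting the Hessian form of $a_i$. Suppose $H_z\delta z=\omega\,\delta z$ with $\omega\ne0$ and $\delta z\neq0$. Let $\epsilon_i$ be the $i$th unit vector of $\R^r$, and take $c=-\epsilon_i/\omega$. Then $dE(\delta z,0)$ is normal to $T_zF$, so a suitable $\delta c$ cancels it. By the claim, $-1/\omega$ is a root of the nonzero polynomial $t\mapsto\det\Psi'(t\epsilon_i)$. The eigenvalues of $H_z$ therefore lie in a finite set independent of $z$. By continuity, ${\rm tr}\,H_z$ is constant on $F$.

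The normal part of the trace of the Hessian is also constant on $F$. Indeed, the Gram matrix of the $\nabla a_j$ is constant there, and
\begin{equation}
2\,{\rm Hess}\,a_i(\nabla a_j,\nabla a_k)=\Gamma(a_j,\Gamma(a_i,a_k))+\Gamma(a_k,\Gamma(a_i,a_j))-\Gamma(a_i,\Gamma(a_j,a_k))
\end{equation}
belongs to $\mathcal T$. So $\Delta a_i$ is constant on every fiber in $O$. For $p\in\A$, write $p=h(a)$ on $O$. Then
\begin{equation}
\Delta p=\sum_i(\partial_ih)\,\Delta a_i+\sum_{i,j}(\partial_i\partial_jh)\,\Gamma(a_i,a_j)
\end{equation}
is constant on these fibers as well. Hence $\A$ is Laplacian.

\subsection{Identification of the leaf}

It remains to show that the enlargement has not separated points of $\M_J$. The mean of a polynomial $f$ over the ball $B(z,\varepsilon)$ is a linear combination of the $\Delta^jf(z)$, with coefficients independent of $z$. Apply Eq.~(\ref{eq_lap}) to all polynomials in $a$. It follows that the image under $a$ of the uniform distribution on $B(z,\varepsilon)$ is the same for all $z\in\M_J$. Each open set $a(B(z,\varepsilon)\cap U)$ has full measure for this common image. So any finite number of these sets have a point in common.

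The number of connected components of a real algebraic set is bounded in terms of the ambient dimension and the degrees of its equations~\cite{Milnor}. We can describe $U$ by one additional equation, $t\det\Gamma(a_i,a_j)=1$. Hence there is a number $n$ such that every fiber of $a$ in $U$ has at most $n$ components. Each $p\in\A$ takes at most $n$ values on such a fiber.

Given $n+1$ points of $\M_J$ and any $\varepsilon>0$, some fiber passes within $\varepsilon$ of all of them. Letting $\varepsilon\to0$, we see that $p$ takes at most $n$ values on $\M_J$. Since $\M_J$ is connected, $p$ is constant there.

Thus $\M_J$ lies in one leaf. The measures $\pi_J$ and $\nu_J$ are basic because $m_k,\ell_k\in\A$. A basic measure carried by one leaf is the leaf measure, whose support is the whole leaf. So $\M_J$ is that leaf. This proves (d) and completes the proof of Theorem~1.

\section{Performance inequality}\label{sec_perf}

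We return to the expected KL divergence
\begin{equation}
\mathcal R_\theta(\beta):=\av{D[P_\theta,\hat P^\xi_\beta]}_\theta\,.
\end{equation}
At the Nishimori temperature, $\mathcal R_\theta(N)$ is the difference between the values of $\av{X_n(\theta)-\ln Z_n}_\theta$ at $n=N+1$ and $n=N$. Under (c), it is independent of $\theta$. The density $\hat P^\xi_N$ minimizes the $\pi$-average of the risk among all estimators~\cite{Aitchison}. It is therefore exactly minimax, for every $N$ and every set of models satisfying (d). For normal distributions, we obtain the full inequality sought in Ref.~\cite{Ichiki}, even against temperatures tuned on the data.

\medskip
\noindent\textbf{Theorem 2.} \emph{Let $\M\subset\R^n$ be a leaf of a Laplacian algebra, with leaf measure $\pi$. Let $P_\theta$ be normal with mean $\theta$ and identity covariance. Then {\rm(a)--(c)} hold. Moreover, for every $N$ and every measurable choice $\beta=\beta(G_N)\in[0,\infty)$, the risk $\mathcal R_\theta(\beta)$ is independent of $\theta$, and}
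\begin{equation}
\mathcal R_\theta(\beta)\ge\mathcal R_\theta(N)\quad\text{\emph{for every }}\theta\in\M\,.\label{eq_perf}
\end{equation}

To prove this, put $Y_N:=\sum_{i\le N}\xi_i$. The norm $|\theta|$ is constant on $\M$. The likelihood ratio against standard normal data is $\exp(Y_N\cdot\theta-N|\theta|^2/2)$. The standard normal law is basic, since its moment polynomials are multiples of powers of $|y|^2$. So Eq.~(\ref{eq_walk}) applies to it.

By Eq.~(\ref{eq_sym}), both $G_N$ and $X_N(\theta)-Y_N\cdot\theta=-\int Y_N\cdot\theta'd\pi(\theta')$ are functions of the leaves visited by the walk. Given those leaves, the law of $Y_N\cdot\theta$ under standard normal data does not depend on $\theta\in\M$. This gives (c).

Let $F(y):=\ln\int e^{y\cdot\theta'}d\pi(\theta')$, and let $\tilde F$ be its convolution with the standard normal law. Both are constant on leaves, by Eqs.~(\ref{eq_sym}) and~(\ref{eq_commute}). With $\eta:=\beta/N$, a direct calculation gives
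\begin{equation}
D[P_\theta,\hat P^\xi_\beta]=|\theta|^2+F(\eta Y_N)-\tilde F(\theta+\eta Y_N)\,.
\end{equation}
This quantity is at most $2|\theta|^2$ by convexity of the KL divergence. Conditioning on the leaves fixes $\eta$, $|Y_N|$, and $F(\eta Y_N)$. It therefore suffices to show that
\begin{equation}
\int\left[|\theta|^2+F(\eta Y_N)-\tilde F(\theta+\eta v)\right]e^{v\cdot\theta}\,d\sigma_{Y_N}(v)\label{eq_cond}
\end{equation}
is constant on $\M$. For $\eta=0$, this follows from Eq.~(\ref{eq_sym}). For $\eta>0$, we use
\begin{equation}
2\eta\,v\cdot\theta=|\theta+\eta v|^2-|\theta|^2-\eta^2|Y_N|^2\,.
\end{equation}
The integrand then becomes $h(\theta+\eta v)$, where $h$ is continuous, constant on leaves, and the same for all $\theta\in\M$. The law of $\eta v$ is basic. By Eq.~(\ref{eq_commute}), the integral~(\ref{eq_cond}) is constant on $\M$.

Both sides of Eq.~(\ref{eq_perf}) thus equal their $\pi$-averages. The inequality follows from the average optimality of $\hat P^\xi_N$.

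\section{Two examples}\label{sec_ex}

The two cases below show that a group is necessary for finitely many models but not for a continuum.

\subsection{Finitely many models}

Let $\M=\{1,\dots,n\}$ with equal weights, and assume (c). For a permutation $s$, let $\chi_s$ be the characteristic function of $(x(s(1)),\dots,x(s(n)))$ under $P_\rf$. It is real analytic by Eq.~(\ref{eq_mom}). The sum of $\exp[i\sum_kt_kX_N(s(k))]$ over all $s$ with $s(1)=j$ is a function of $g_N$ and $X_N(j)$, and it is the same function for every $j$. By Eq.~(\ref{eq_base}),
\begin{equation}
\sum_{s(1)=j}\chi_s(t)^N=\sum_{s(1)=1}\chi_s(t)^N\quad\text{for all }N,\ t,\text{ and }j\,.
\end{equation}
Power sums determine a multiset of given size. So for each $t$, there is a permutation with $s(1)=j$ and $\chi_s(t)=\chi_{\rm id}(t)$. There are finitely many permutations, so by analyticity one of them works for all $t$.

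The permutations preserving the reference law of $x$ therefore act transitively. By Eq.~(\ref{eq_ref}), they permute the laws of the sufficient statistic $x$ under the different models. Conversely, such a group gives (c). For finitely many equally weighted models, the guarantee is thus equivalent to a transitive gauge symmetry of the sufficient statistic.

\subsection{Normal distributions without transitive symmetry}

We take a leaf of one of the composed Clifford foliations of Radeschi~\cite{Radeschi}, who credits the method of composition to Lytchak. Let $\gamma_1,\dots,\gamma_8$ be real symmetric $16\times16$ matrices with $\gamma_i\gamma_j+\gamma_j\gamma_i=2\delta_{ij}I$. Such matrices exist, are traceless, and generate the full matrix algebra~\cite{LM}. Put $\gamma(c):=\sum_ic_i\gamma_i$ and
\begin{equation}
c(t):=\tfrac12(\cos t,\sin t,\cos2t,\sin2t,\cos3t,\sin3t,\cos4t,\sin4t)\,.
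\end{equation}
The eigenspace $E_t$ of $\gamma(c(t))$ for the eigenvalue $1$ has dimension eight. Define
\begin{equation}
\M:=\{\theta\in\R^{16}:\ |\theta|=1,\ \theta\in E_t\text{ for some }t\}\,.
\end{equation}
Let $\pi$ choose $t$ uniformly and then $\theta$ uniformly on the unit sphere of $E_t$.

Put $q_i(y):=y\cdot\gamma_iy$. For a unit vector $\theta$, anticommutation shows that $\theta\in E_t$ implies $q(\theta)=c(t)$. The converse follows from $\theta\cdot\gamma(c(t))\theta=1$. So $\M$ is a bundle of seven-spheres over a circle, and is a connected manifold of dimension eight.

The curve $c$ is an orbit of a circle of rotations of $\R^8$. Let $\A$ consist of the polynomials $h(|y|^2,q(y))$ for which $h(s,q)$ is a polynomial invariant under these rotations of $q$. We have $\Delta q_i=0$, $\Gamma(|y|^2,q_i)=4q_i$, and $\Gamma(q_i,q_j)=4\delta_{ij}|y|^2$. Hence the Laplacian acts on $h$ as
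\begin{equation}
32\,\partial_s+4s\,\partial_s^2+8\,q\cdot\nabla_q\,\partial_s+4s\,\Delta_q\,,
\end{equation}
which preserves invariance. So $\A$ is Laplacian. Invariant polynomials separate the orbits of a compact group, so $\M$ is a leaf. The odd moment polynomials of $\pi$ vanish. The even ones are multiples of $\int dt\,[|y|^2+q(y)\cdot c(t)]^k$, which lies in $\A$. Thus $\pi$ is the leaf measure, and Theorem~2 applies.

Now consider any gauge transformation that maps this family of normal distributions onto itself. It preserves $D[P_\theta,P_{\theta'}]=|\theta-\theta'|^2/2$. Since $\M$ lies on the unit sphere and spans $\R^{16}$, the transformation acts on $\M$ by an orthogonal matrix $T$.

The map $q$ sends every great circle into a plane, whereas every affine hyperplane meets the curve $c$ in a finite set. So $q$ is constant on each great circle contained in $\M$. It follows that $TE_t=E_{\tau(t)}$ for some map $\tau$, that is, $T\gamma(c(t))T^{-1}=\gamma(c(\tau(t)))$. The points $c(t)$ span $\R^8$, so conjugation by $T$ is a linear isometry of $\R^8$ preserving the curve. The curve is simple and has constant speed, which gives $\tau(t)=\pm t+t_0$. If $\tau$ is the identity, then $T$ commutes with every $\gamma_i$ and equals $\pm I$.

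At most four symmetries therefore carry a given $E_t$ to a given $E_{t'}$. A gauge orbit meets each seven-sphere in at most four points, so it is at most one-dimensional. Nevertheless, all ground truths in this eight-dimensional family have the same risk at every temperature and sample size, and $\beta=N$ is optimal for each of them.

\section{Relation to Bayesian credible regions}\label{sec_bayes}

At $\beta=N$, the Boltzmann distribution is the posterior for the prior $\pi$. Consider a likelihood region $\mathcal C:=\{\theta':X_N(\theta')\ge t\}$, where the threshold $t$ may depend on $G_N$. Substituting $\varphi=A(G_N)\mathbf 1\{u\ge t\}$ in Eq.~(\ref{eq_nishi}) gives
\begin{equation}
{\rm Prob}_\theta(\theta\in\mathcal C\mid G_N)=\av{\mathbf 1_{\mathcal C}}_{N,\xi}\,.\label{eq_cover}
\end{equation}
Conversely, Eq.~(\ref{eq_cover}) for all constant thresholds implies Eq.~(\ref{eq_nishi}). Theorem~1 therefore also characterizes the compact connected models in which the posterior probability of every likelihood region is its exact frequentist coverage, conditionally on the history. Because the identity is conditional, it remains valid under any finite stopping rule based on that history.

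\section{Conclusion}

We have determined when the Nishimori identities, and with them the optimality of the Nishimori weights, hold for each ground truth. For a compact connected set of models, every spectral truncation must be a leaf of a Laplacian algebra, with the prior and the reference law uniform on leaves. This condition is also sufficient. Gauge orbits are special leaves, and the example in Section~\ref{sec_ex} shows that the other leaves give further models with the same guarantee.

Some questions remain. Theorem~1 does not cover noncompact sets with improper weights, and its necessity part does not cover infinite disconnected sets. The inequality~(\ref{eq_perf}) has been proved for normal distributions on a leaf. For other models satisfying (d), we have proved (a) and the minimaxity of $\hat P^\xi_N$. Finally, our converse starts from optimality among all weighting rules. We do not know whether optimality of the predictive density among temperatures alone, for every ground truth and sample size, already forces a foliation.

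\begin{thebibliography}{99}
\bibitem{Ichiki} A.~Ichiki, Performance-guaranteed regularization in maximum likelihood method: Gauge symmetry in Kullback -- Leibler divergence, arXiv preprint (March 2023).
\bibitem{Nishimori} H.~Nishimori, Internal energy, specific heat and correlation function of the bond-random Ising model, Prog. Theor. Phys. \textbf{66}, 1169 (1981).
\bibitem{Iba} Y.~Iba, The Nishimori line and Bayesian statistics, J. Phys. A \textbf{32}, 3875 (1999).
\bibitem{ZK} L.~Zdeborov\'a and F.~Krzakala, Statistical physics of inference: Thresholds and algorithms, Adv. Phys. \textbf{65}, 453 (2016).
\bibitem{Aitchison} J.~Aitchison, Goodness of prediction fit, Biometrika \textbf{62}, 547 (1975).
\bibitem{Murray} G.~D.~Murray, A note on the estimation of probability density functions, Biometrika \textbf{64}, 150 (1977).
\bibitem{Ng} V.~M.~Ng, On the estimation of parametric density functions, Biometrika \textbf{67}, 505 (1980).
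\bibitem{Stein} C.~Stein, Approximation of improper prior measures by prior probability measures, in \emph{Bernoulli, Bayes, Laplace Anniversary Volume} (Springer, 1965).
\bibitem{SMG} T.~A.~Severini, R.~Mukerjee, and M.~Ghosh, On an exact probability matching property of right-invariant priors, Biometrika \textbf{89}, 952 (2002).
\bibitem{Lindley} D.~V.~Lindley, Fiducial distributions and Bayes' theorem, J. R. Stat. Soc. B \textbf{20}, 102 (1958).
\bibitem{TL} G.~Taraldsen and B.~H.~Lindqvist, Fiducial theory and optimal inference, Ann. Stat. \textbf{41}, 323 (2013).
\bibitem{DRS} H.~Duanmu, D.~M.~Roy, and A.~Smith, Existence of matching priors on compact spaces, arXiv:2011.03655.
\bibitem{FKM} D.~Ferus, H.~Karcher, and H.~F.~M\"unzner, Cliffordalgebren und neue isoparametrische Hyperfl\"achen, Math. Z. \textbf{177}, 479 (1981).
\bibitem{Radeschi} M.~Radeschi, Clifford algebras and new singular Riemannian foliations in spheres, Geom. Funct. Anal. \textbf{24}, 1660 (2014).
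\bibitem{MR} R.~A.~E.~Mendes and M.~Radeschi, Laplacian algebras, manifold submetries, and the inverse invariant theory problem, Geom. Funct. Anal. \textbf{30}, 536 (2020).
\bibitem{MR2} R.~A.~E.~Mendes and M.~Radeschi, Maximality of Laplacian algebras, with applications to invariant theory, Ann. Mat. Pura Appl. \textbf{202}, 1011 (2023).
\bibitem{LR} A.~Lytchak and M.~Radeschi, Algebraic nature of singular Riemannian foliations in spheres, J. Reine Angew. Math. \textbf{744}, 265 (2018).
\bibitem{AR} M.~M.~Alexandrino and M.~Radeschi, Isometries between leaf spaces, Geom. Dedicata \textbf{174}, 193 (2015).
\bibitem{ONeill} B.~O'Neill, Submersions and geodesics, Duke Math. J. \textbf{34}, 363 (1967).
\bibitem{Milnor} J.~Milnor, On the Betti numbers of real varieties, Proc. Amer. Math. Soc. \textbf{15}, 275 (1964).
\bibitem{LM} H.~B.~Lawson and M.-L.~Michelsohn, \emph{Spin Geometry} (Princeton University Press, 1989).
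\end{thebibliography}

\end{document}
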